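# A Short Proof of the Performance Bound for Quasi-optimal Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi-optimal learning estimates a value function from offline trajectories by minimizing a kernel U-statistic. Its main guarantee, due to Li, Zhou and Zhu (2023), bounds the distance to the optimal value function by generalization, proximal, optimization and approximation errors. We give a short proof of this guarantee from two observations. The constraints on the estimator control its ordinary Bellman residual, so the regularized Bellman operator is not needed. The empirical loss becomes a squared Hilbert norm once its diagonal is restored, so U-process theory is not needed either. The argument also yields a supremum-norm bound, and a version that remains informative when the eigenvalues of the kernel tend to zero.

## 1 Introduction

In offline reinforcement learning (RL) problems such as dose selection, a policy should put no mass on poor actions. The quasi-optimal learning method of Li, Zhou and Zhu (2023), henceforth LZZ, obtains such policies from a quadratically regularized Bellman equation. It fits the first-order conditions of that equation through a kernel loss. The main theorem of LZZ, their Theorem 6.3, is a finite-sample bound on the error of the fitted value function.

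The original proof has two long parts. The first passes from the estimator to an exact solution of the first-order conditions, then to the regularized optimum, and finally to the true optimum. The second bounds a U-process of dependent observations. It uses Hoeffding's decomposition and permutation representation, a limit theorem of Arcones and Yu (1994), and separate uniform deviation bounds across and within trajectories.

In this paper we replace both parts by direct arguments. Our contributions are the following.

- We read the Bellman residual off the sign constraints on the multipliers. One application of the usual Bellman contraction then gives the proximal bias, with the same dependence on the parameters as in LZZ.
- We analyze the empirical minimizer by the triangle inequality in a Hilbert space. A single covering argument suffices, and it bounds the square root of the loss at the rate that LZZ obtain for the loss.
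- We deduce the full theorem, with an explicit approximation error and no added coverage condition. The only results we quote are Haussler's covering bound and Hoeffding's inequality in Hilbert space.

## 2 Related Works

The closest analyses are those of LZZ and of Zhou, Zhu and Qu (2021, Theorem 4.4), who treat finite action spaces. We know of no later proof of the bound. For finite action spaces, Nachum, Chow and Ghavamzadeh (2018, Theorem 2 and Corollary 1) showed that an exact solution of the first-order conditions gives a nearly optimal policy. Our Lemma 5.1 is a counterpart for approximate solutions and value functions. Its last step is the classical contraction argument (Puterman, 1994).

The kernel Bellman loss is due to Feng, Li and Liu (2019). Feng, Tang, Zhang and Liu (2021) work with its square root and apply Hilbert-space concentration to obtain confidence intervals for policy evaluation. Deriving an oracle inequality from the triangle inequality is the standard method for minimum-distance estimators; see Briol et al. (2019) and Chérief-Abdellatif and Alquier (2019) for kernel distances. We apply these ideas to the trajectory-wise loss of LZZ, and handle dependence by the decoupling argument of Yu (1994). Controlling Bellman residuals in a reproducing kernel norm to relax coverage requirements appears in Chen, Qi and Wan (2023).

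## 3 Preliminaries

**Notations** We write $x\vee y=\max(x,y)$, $x\wedge y=\min(x,y)$ and $\log^+x=0\vee\log x$. The symbol $\lesssim$ hides a factor that depends only on the constant $\beta_0$ of Assumption 5.2.

**Background** Consider a Markov decision process with Borel state and action spaces $\mathcal S$ and $\mathcal A$, transition kernel $\mathbf P$, reward $R$ and discount factor $\gamma\in[0,1)$. Policies are densities with respect to a reference measure $\sigma$ on $\mathcal A$, such as Lebesgue or counting measure. For bounded $V$, put
$$
Q_V(s,a)=\mathbb E_{s'\sim\mathbf P(s,a)}[R(s',s,a)+\gamma V(s')],\qquad \mathcal BV(s)=\sup_\pi\int Q_V(s,a)\pi(a|s)\,\sigma(da).
$$
Thus $\mathcal BV(s)$ is the $\sigma$-essential supremum of $Q_V(s,\cdot)$. The optimal value function $V^*$ is the bounded fixed point of $\mathcal B$, as in equation (1) of LZZ.

The data are $n$ i.i.d. trajectories of length $T\ge2$, generated by a behavior policy $\pi_b$. Write $Z^t=(S^t,A^t)$ and $X^t=(S^t,A^t,S^{t+1})$, with a subscript $i$ for the $i$th trajectory. Let $\nu$ and $\rho$ be the laws of $S^1$ and $Z^1$. The norms $\|\cdot\|_{L^2}$ and $\|\cdot\|_\infty$ are the $L^2$ and essential supremum norms under these laws.

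## 4 Methodology

We first recall the estimator, and then rewrite its loss in the form used by the proof.

### 4.1 The Quasi-optimal Estimator

Fix $\mu>0$ and a density bound $\mathbf C>0$. The estimator searches a class $\mathcal F\subseteq\Theta_1\times\Theta_2\times\Xi_1\times\Xi_2$ of tuples $f=(V,\pi,\varpi,\eta)$. Here $\pi$ is a policy, and the tuple obeys the constraints of LZZ:
$$
0\le\pi(a|s)\le\mathbf C,\qquad \varpi(s,a)\ge0,\qquad \varpi(s,a)\pi(a|s)=0,\qquad -\mu\mathbf C\le\eta(s)\le0. \tag{1}
$$
The sampled residual and its conditional mean are
$$
\begin{aligned}
\Lambda_f(s,a,s')&=R(s',s,a)+\gamma V(s')-V(s)-\mu\big(2\pi(a|s)-1\big)-\eta(s)+\varpi(s,a),\\
g_f(s,a)&=\mathbb E_{s'\sim\mathbf P(s,a)}\Lambda_f(s,a,s').
\end{aligned}
$$
Let $K$ be a positive semidefinite kernel on $\mathcal S\times\mathcal A$ with separable reproducing kernel Hilbert space $\mathcal H$. With $\widetilde X^1$ an independent copy of $X^1$, the population and empirical losses are
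$$
\begin{aligned}
\mathcal L_U(f)&=\mathbb E\big[\Lambda_f(X^1)K(Z^1,\widetilde Z^1)\Lambda_f(\widetilde X^1)\big],\\
\widehat{\mathcal L}_U(f)&=\frac1{nT(T-1)}\sum_{i=1}^n\sum_{1\le t\ne l\le T}\Lambda_f(X_i^t)K(Z_i^t,Z_i^l)\Lambda_f(X_i^l).
\end{aligned}
$$
Let $\widehat f$ minimize $\widehat{\mathcal L}_U$ over $\mathcal F$, and let $\widehat V$ be its value component. Let $\widehat V^k$ be the value function returned after $k$ steps of the optimization algorithm. No property of that algorithm will be used.

As in the proof of LZZ, the kernel satisfies $K(z,z)\le1$, the function classes are uniformly bounded, and suprema over them are taken to be measurable. We let $M$ be any common bound on $|R|$, $|V|$, $\mu\mathbf C$, $\varpi$ and $|\Lambda_f|$. It plays the role of their $M_{\max}$. Let $D<\infty$ be the sum of the pseudo-dimensions of $\Theta_1,\Theta_2,\Xi_1,\Xi_2$. We take $D\ge1$. If $D=0$, then $\mathcal F$ is a single tuple and the results below hold with no generalization error.

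### 4.2 The Kernel Loss as a Squared Norm

**Restoring the Diagonal** Define the following elements of $\mathcal H$, each of norm at most $M$:
$$
h_f(s,a,s')=\Lambda_f(s,a,s')K((s,a),\cdot),\qquad m_f=\mathbb E\,h_f(X^1),\qquad \bar h_{i,f}=\frac1T\sum_{t=1}^Th_f(X_i^t).
$$
Expanding the squares by the reproducing property gives
$$
\|m_f\|_{\mathcal H}^2=\mathcal L_U(f),\qquad \widehat N(f)^2:=\frac1n\sum_{i=1}^n\|\bar h_{i,f}\|_{\mathcal H}^2=\frac{T-1}{T}\widehat{\mathcal L}_U(f)+r_f, \tag{2}
$$
where $r_f\in[0,M^2/T]$ collects the diagonal terms.

**Spectral Representation** Let $\mathcal Kg=\int g(z)K(z,\cdot)\,\rho(dz)$, so that $m_f=\mathcal Kg_f$. On $L^2(\rho)$ this operator is compact, self-adjoint and positive semidefinite. It therefore has an orthonormal eigenbasis $(\phi_j)$ with eigenvalues $\kappa_j\ge0$, and we set $\kappa_{\min}=\inf_j\kappa_j$. The reproducing property and $K(z,z)\le1$ give
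$$
\|\mathcal Kg\|_\infty^2\le\|\mathcal Kg\|_{\mathcal H}^2=\langle g,\mathcal Kg\rangle_{L^2}=\sum_j\kappa_j\langle g,\phi_j\rangle_{L^2}^2. \tag{3}
$$
For $\kappa>0$, let $\Pi_\kappa$ be the orthogonal projection onto the span of $\{\phi_j:\kappa_j\ge\kappa\}$. Define
$$
\alpha=\inf_{f\in\mathcal F}\sqrt{\mathcal L_U(f)},\qquad \tau_\kappa=\sup_{f\in\mathcal F}\|g_f-\Pi_\kappa g_f\|_\infty .
$$
If $\kappa_{\min}>0$, then $\Pi_{\kappa_{\min}}$ is the identity and $\tau_{\kappa_{\min}}=0$.

## 5 Theory

In this section we bound the value error by the residual (Lemma 5.1), the residual by the loss (Lemma 5.2), and the loss by the sampling error (Lemma 5.3). Theorems 5.4 and 5.5 combine these bounds. All proofs are in Appendix A. The two assumptions are Assumptions 6.1 and 6.2 of LZZ.

**Assumption 5.1.** The reward satisfies $|R|\le R_{\max}<\infty$.

**Assumption 5.2.** The sequence $(Z^t)_{t\ge1}$ is strictly stationary, and its mixing coefficients satisfy $\beta(m)\le\beta_0e^{-\delta_1m}$ for all $m\ge1$, where $\delta_1>0$. Moreover, $\pi_b(a|s)>0$ for all $s$ and $a$.

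Here $\beta(m)$ is the supremum over $j$ of the total variation distance between the joint law of $(Z^t)_{t\le j}$ and $(Z^t)_{t\ge j+m}$ and the product of their laws. Both assumptions are in force from now on. Fix $\delta\in(0,1)$, and put
$$
\mathbf C_*=\mathbf C+(|1-\mathbf C|\vee1),\qquad
\varepsilon=1\wedge\left(\sqrt{\frac{\log(1/\delta)}n}+\sqrt{\frac{D\log T}{T}\Big(1\vee\frac{\log T}{\delta_1}\Big)}\right).
$$

**Lemma 5.1 (Value error).** *Every $f=(V,\pi,\varpi,\eta)\in\mathcal F$ satisfies*
$$
(1-\gamma)\|V-V^*\|_\infty\le\|g_f\|_\infty+\mu\mathbf C_*.
$$

**Lemma 5.2 (Residual).** *For every $f\in\mathcal F$ and $\kappa>0$,*
$$
\|g_f\|_\infty\le\sqrt{\mathcal L_U(f)}/\kappa+\tau_\kappa.
$$

**Lemma 5.3 (Oracle inequality).** *There is a constant $c\ge1$, depending only on $\beta_0$, such that with probability at least $1-\delta$,*
$$
\sqrt{\mathcal L_U(\widehat f)}\le\alpha+cM\varepsilon .
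$$

Substituting each lemma into the preceding one proves the following bound.

**Theorem 5.4 (Uniform error).** *With probability at least $1-\delta$, for all $\kappa>0$,*
$$
\|\widehat V-V^*\|_\infty\le\frac1{1-\gamma}\Big(\frac{cM\varepsilon}{\kappa}+\mu\mathbf C_*+\frac\alpha\kappa+\tau_\kappa\Big).
$$

Together with the trivial bound $\|\widehat V-V^*\|_\infty\le2M/(1-\gamma)$, this gives the main theorem of LZZ.

**Theorem 5.5 (Performance error; LZZ, Theorem 6.3).** *With probability at least $1-\delta$,*
$$
\begin{aligned}
\|\widehat V^k-V^*\|_{L^2}^2\le{}&\underbrace{\frac{C_4}{\kappa_{\min}(1-\gamma)^2}\left(\sqrt{\frac{C_5D\log(8C_4/\delta)}{n}}+\sqrt{\frac{2\big(\frac{\bar\Delta}{\delta_1}\vee1\big)\bar\Delta}{C_6\lfloor T/2\rfloor}}\right)}_{\text{generalization error}}\\
&+\underbrace{C_7\frac{\mu^2\mathbf C_*^2}{(1-\gamma)^2}}_{\text{proximal bias}}+\underbrace{C_8\|\widehat V-\widehat V^k\|_{L^2}^2}_{\text{optimization error}}+\epsilon_{\mathrm{app}},
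\end{aligned}
$$
*where $\bar\Delta=\frac D2\log\lfloor T/2\rfloor+\log(e/\delta)+\log^+(C_5C_6^D/2)$, and the right side is read as $+\infty$ if $\kappa_{\min}=0$. One may take*
$$
C_4=1\vee24cM^2,\qquad C_5=C_6=1,\qquad C_7=C_8=4,\qquad \epsilon_{\mathrm{app}}=\frac{4\alpha^2}{\kappa_{\min}^2(1-\gamma)^2}.
$$
*On the same event, the inequality holds with any $\kappa>0$ in place of $\kappa_{\min}$ and with $\epsilon_{\mathrm{app}}=4(\alpha/\kappa+\tau_\kappa)^2/(1-\gamma)^2$.*

**Approximation Error** LZZ leave $\epsilon_{\mathrm{app}}$ unspecified in their statement and assume zero approximation error in their proof. Our expression at $\kappa_{\min}$ vanishes when $\alpha=0$, in particular when $\mathcal F$ contains a solution of their stationarity equation $g_f=0$.

The factor $\kappa_{\min}^{-2}$ in this term cannot be improved in general. Take one state and two actions, with rewards $(1,0)$ and $\pi_b=(p,1-p)$, where $p\le1/2$. Let $K$ be the identity matrix and $\mathbf C=1$. Let $\mathcal F$ consist of the single tuple $V=0$, $\pi=(0,1)$, $\varpi=0$, $\eta=-\mu$. Then $\kappa_{\min}=p$, $g_f=(1+2\mu,0)$ and $\alpha=p(1+2\mu)$. The squared error is $(1-\gamma)^{-2}$, which is the limit of $\epsilon_{\mathrm{app}}/4$ as $\mu\to0$.

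**Continuous Actions** Since $\mathcal K$ is compact, $\kappa_{\min}=0$ whenever $L^2(\rho)$ is infinite-dimensional, and the original inequality is then uninformative. The last assertion of Theorem 5.5 still applies. If all residuals $g_f$ lie in the span of the eigenfunctions with eigenvalue at least some $\kappa>0$, then $\tau_\kappa=0$ and the bound keeps its original form with that $\kappa$.

Suppose instead that $g_f=\mathcal Kw_f$ with $\|w_f\|_{L^2}\le B$ for all $f$. Applying (3) to $w_f-\Pi_\kappa w_f$ gives $\tau_\kappa\le B\sqrt\kappa$. When $\alpha=0$, the choice $\kappa=\varepsilon^{2/3}$ in Theorem 5.4 yields
$$
(1-\gamma)\|\widehat V-V^*\|_\infty\le(cM+B)\varepsilon^{1/3}+\mu\mathbf C_*.
$$

## 6 Conclusions

The performance bound for quasi-optimal learning follows from the Bellman contraction, a comparison of two spectral sums, and an oracle inequality for a Hilbert norm. The same steps control the error in supremum norm and allow an arbitrary spectral cutoff. Finding the best rate under a prescribed eigenvalue decay is a natural next question.

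# Appendix

## A Technical Proofs

### A.1 Proof of Lemma 5.1

Since $\pi_b>0$, a statement that holds $\rho$-a.e. holds, for $\nu$-a.e. $s$, at $\sigma$-a.e. $a$. By the definition of $g_f$,
$$
Q_V(s,a)-V(s)=g_f(s,a)+\mu\big(2\pi(a|s)-1\big)+\eta(s)-\varpi(s,a).
$$
By (1), the right side is at most $\|g_f\|_\infty+\mu(2\mathbf C-1)$ for almost every $a$. On the set $\{a:\pi(a|s)>0\}$, which has positive measure, we have $\varpi=0$. There the right side is at least $-\|g_f\|_\infty-\mu(1+\mathbf C)$ almost everywhere. Both $2\mathbf C-1$ and $1+\mathbf C$ are at most $\mathbf C_*$, so taking the essential supremum over $a$ gives
$$
\|\mathcal BV-V\|_\infty\le\|g_f\|_\infty+\mu\mathbf C_*.
$$

By stationarity $S^2$ has law $\nu$, so $|Q_V-Q_{V^*}|\le\gamma\|V-V^*\|_\infty$ holds $\rho$-a.e. Therefore
$$
\|V-V^*\|_\infty\le\|V-\mathcal BV\|_\infty+\|\mathcal BV-\mathcal BV^*\|_\infty\le\|g_f\|_\infty+\mu\mathbf C_*+\gamma\|V-V^*\|_\infty .\qquad\blacksquare
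$$

### A.2 Proof of Lemma 5.2

Write $a_j=\langle g_f,\phi_j\rangle_{L^2}$ and $w=\sum_{\kappa_j\ge\kappa}(a_j/\kappa_j)\phi_j$, so that $\Pi_\kappa g_f=\mathcal Kw$. By (3) and (2),
$$
\|\Pi_\kappa g_f\|_\infty^2\le\sum_{\kappa_j\ge\kappa}\frac{a_j^2}{\kappa_j}\le\frac1{\kappa^2}\sum_j\kappa_ja_j^2=\frac{\mathcal L_U(f)}{\kappa^2}.
$$
The remainder $g_f-\Pi_\kappa g_f$ has supremum norm at most $\tau_\kappa$. $\blacksquare$

### A.3 Proof of Lemma 5.3

We use two classical facts.

- **Covering bound** (Haussler, 1995). Let a function class have pseudo-dimension $d$ and values in an interval of length $L$. For any finite sample and $u\in(0,1]$, it has a cover of radius $uL$ in the empirical $L^1$ norm with at most $e(d+1)(2e/u)^d$ elements.
- **Hoeffding's inequality** (Pinelis, 1994, Theorem 3.5). Let $v_1,\dots,v_N$ be vectors of norm at most $M$ in a Hilbert space, and let $\xi_1,\dots,\xi_N$ be independent uniform signs. Then $\mathbb P(\|\sum_t\xi_tv_t\|^2>uNM^2)\le2e^{-u/2}$ for all $u>0$.

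For transitions $x_1,\dots,x_N$, define
$$
W(x_1,\dots,x_N)=\sup_{f\in\mathcal F}\Big\|\frac1N\sum_{t=1}^Nh_f(x_t)-m_f\Big\|_{\mathcal H}^2\in[0,4M^2].
$$
Put $W_i=W(X_i^1,\dots,X_i^T)$ and $\zeta=(n^{-1}\sum_iW_i)^{1/2}$.

**Step 1: Reduction to $\mathbb EW_1$.** The triangle inequality in $\mathcal H^n$ gives $|\widehat N(f)-\|m_f\|_{\mathcal H}|\le\zeta$ for all $f$. By (2) and the minimality of $\widehat f$, we also have $\widehat N(\widehat f)\le\widehat N(f)+M/\sqrt T$ for all $f$. Hence
$$
\sqrt{\mathcal L_U(\widehat f)}\le\alpha+2\zeta+M/\sqrt T. \tag{4}
$$
The $W_i$ are i.i.d. and $e^u\le1+2u$ on $[0,1]$, so
$$
\mathbb E\exp\Big(\frac{n\zeta^2}{4M^2}\Big)\le\exp\Big(\frac{2n\,\mathbb EW_1}{4M^2}\Big).
$$
By Markov's inequality, with probability at least $1-\delta$,
$$
\zeta^2\le2\,\mathbb EW_1+\frac{4M^2\log(1/\delta)}n. \tag{5}
$$

**Step 2: Independent transitions.** Let $Y_1,\dots,Y_N$ be independent copies of $X^1$, where $N\le T$. By Jensen's inequality, replacing $m_f$ by the average over an independent sample can only increase $\mathbb EW$. The resulting differences are symmetric, so inserting random signs gives
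$$
\mathbb EW(Y_1,\dots,Y_N)\le4\,\mathbb E\sup_f\Big\|\frac1N\sum_t\xi_th_f(Y_t)\Big\|_{\mathcal H}^2 .
$$
Condition on the $Y_t$, and let $z_t$ be the state-action part of $Y_t$. The residual $\Lambda_f$ depends on $f$ through the five functions $V(s')$, $V(s)$, $2\mu\pi$, $\eta$ and $\varpi$. Each takes values in a fixed interval of length $2M$, and their pseudo-dimensions sum to at most $2D$.

Apply the covering bound to each with $u=1/T$, and use $d+1\le e^d$. This gives functions $\lambda_1,\dots,\lambda_J$, with $J\le e^5(2e^2T)^{2D}$, such that every $\Lambda_f$ is within $10M/T$ of some $\lambda_j$ in the empirical $L^1$ norm. Truncating the $\lambda_j$ to $[-M,M]$ preserves this property. Thus
$$
\sup_f\Big\|\frac1N\sum_t\xi_th_f(Y_t)\Big\|_{\mathcal H}\le\frac{10M}T+U,\qquad U:=\max_{j\le J}\Big\|\frac1N\sum_t\xi_t\lambda_j(Y_t)K(z_t,\cdot)\Big\|_{\mathcal H}.
$$
By Hoeffding's inequality and a union bound,
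$$
\frac N{M^2}\,\mathbb E_\xi U^2\le\int_0^\infty\big(1\wedge2Je^{-u/2}\big)\,du=2\log(2J)+2 .
$$
Consequently,
$$
\mathbb EW(Y_1,\dots,Y_N)\lesssim\frac{M^2D\log T}N. \tag{6}
$$

**Step 3: Dependent transitions.** Let $b=1+\lceil2\delta_1^{-1}\log T\rceil$, and split $\{1,\dots,T\}$ into its nonempty residue classes $I$ modulo $b$. By convexity of the squared norm,
$$
W_1\le\sum_I\frac{|I|}T\,W\big((X_1^t)_{t\in I}\big).
$$
Each $X^t$ is a function of $(Z^t,Z^{t+1})$. Replacing the last transition of a class by an independent copy therefore changes the joint law by at most $\beta(b-1)\le\beta_0/T^2$ in total variation. By induction, the law of $(X_1^t)_{t\in I}$ is within $\beta_0/T$ of the law of an i.i.d. sample. Since $0\le W\le4M^2$, (6) gives
$$
\mathbb EW_1\lesssim\sum_I\frac{|I|}T\Big(\frac{M^2D\log T}{|I|}+\frac{M^2}T\Big)\lesssim\frac{M^2\,bD\log T}T .
$$
Insert this in (5) and then in (4), using $b\le4(1\vee\delta_1^{-1}\log T)$. This proves the lemma when $\varepsilon<1$. When $\varepsilon=1$, it follows from $\mathcal L_U\le M^2$. $\blacksquare$

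### A.4 Proof of Theorem 5.5

Work on the event of Theorem 5.4, and fix $\kappa>0$. Since $|\widehat V|\le M$ and $|V^*|\le M/(1-\gamma)$, we also have $(1-\gamma)\|\widehat V-V^*\|_\infty\le2M$. The term $cM\varepsilon/\kappa$ in Theorem 5.4 may therefore be replaced by
$$
2M\wedge\frac{cM\varepsilon}\kappa\le\sqrt{\frac{2cM^2\varepsilon}\kappa}.
$$
Now use $\|\widehat V^k-V^*\|_{L^2}\le\|\widehat V^k-\widehat V\|_{L^2}+\|\widehat V-V^*\|_\infty$ and $(x_1+\dots+x_4)^2\le4\sum_jx_j^2$ to obtain
$$
\|\widehat V^k-V^*\|_{L^2}^2\le\frac{8cM^2\varepsilon}{\kappa(1-\gamma)^2}+\frac{4\mu^2\mathbf C_*^2}{(1-\gamma)^2}+4\|\widehat V-\widehat V^k\|_{L^2}^2+\frac{4(\alpha/\kappa+\tau_\kappa)^2}{(1-\gamma)^2}.
$$

Let $G$ be the sum of the two square roots in Theorem 5.5, with the stated constants. It remains to check that $\varepsilon\le3G$. If $T\le3$, then $G\ge1\ge\varepsilon$, because $\bar\Delta\ge1$. If $T\ge4$, then $T\le\lfloor T/2\rfloor^3$, so $\log T\le D\log T\le6\bar\Delta$ and
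$$
\frac{D\log T}T\Big(1\vee\frac{\log T}{\delta_1}\Big)\le9\cdot\frac{2\big(\frac{\bar\Delta}{\delta_1}\vee1\big)\bar\Delta}{\lfloor T/2\rfloor}.
$$
Also $\log(1/\delta)\le D\log(8C_4/\delta)$, so again $\varepsilon\le3G$. This proves the bound for every $\kappa>0$. If $\kappa_{\min}>0$, take $\kappa=\kappa_{\min}$, for which $\tau_\kappa=0$. $\blacksquare$
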